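\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MTL}{\ensuremath{\mathrm{MTL}}}
\newcommand{\Lg}{\mathrm{L}}
\newcommand{\RC}{\ensuremath{\mathcal{R}\mathrm{C}}}
\newcommand{\FSRC}{\ensuremath{\mathrm{FS}\mathcal{R}\mathrm{C}}}
\newcommand{\SRC}{\ensuremath{\mathrm{S}\mathcal{R}\mathrm{C}}}
\newcommand{\SQC}{\ensuremath{\mathrm{S}\mathcal{Q}\mathrm{C}}}
\newcommand{\bo}{{\circ}}
\newcommand{\zE}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{_{\downarrow}}
\newcommand{\Lim}{\mathrm{Lim}}

\begin{document}

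\title{Standard completeness is $\Sigma^1_2$-complete for extensions of MTL
and their logics of formal inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that deciding whether a finitely axiomatized axiomatic extension of the fuzzy logic MTL is complete with respect to its chains on the real unit interval is a $\Sigma^1_2$-complete problem. This holds both for theorems and for finite sets of premises, and also for the expansions by a consistency operator introduced by Coniglio, Esteva and Godo. The lower bound already holds among logics that are strongly complete for rational chains and whose degree-preserving companions are Logics of Formal Inconsistency. Moreover, a single identity defines a class of left-continuous t-norms whose propositional tautologies form a $\Pi^1_2$-complete set. We also show that it is undecidable whether an axiom added to MTL leaves the degree-preserving companion paraconsistent, and whether it yields classical logic.
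\end{abstract}

\section{Introduction}

A man of borderline height is tall to some degree, and to some degree he is not. Mathematical Fuzzy Logic \cite{Hajek} takes such degrees to be real numbers between $0$ and $1$ and interprets conjunction by a t-norm. Its basic system \MTL\ \cite{EG} is the logic of all left-continuous t-norms \cite{JM}. Every axiomatic extension of \MTL\ is complete for some class of linearly ordered algebras, but these need not live on $[0,1]$. So one of the first questions asked about a new system is whether it is \emph{standard}, or \emph{real}, \emph{complete}.

The usual proof of real completeness has two steps. One first embeds countable chains into dense ones, which gives completeness for chains on the rationals, and then passes to the Dedekind completion \cite{JM}. Much work has gone into making this method general, through density elimination and its algebraic versions \cite{MM,BT}, and there are sufficient conditions on an axiom that a computer can check \cite{BCS}. The strong forms of completeness have been characterized by embedding properties of chains \cite{CEGGMN}. It is natural to ask whether these efforts could end in an exact criterion that can be read from the axioms.

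The borderline case above also suggests that a contradiction should not entail everything. Logics with this feature are called paraconsistent, and the \emph{Logics of Formal Inconsistency} (LFIs) \cite{CCM} are those among them in which a consistency operator $\bo$ marks the formulas whose contradictions do explode. Coniglio, Esteva and Godo \cite{CEG} obtained LFIs from a fuzzy logic $\Lg$ by forming an expansion $\Lg_\bo$ and taking its degree-preserving companion; see also \cite{EEFGN} and, for recent developments, \cite{FGR}. They reduced two basic questions about the resulting system to questions about $\Lg$. It is paraconsistent exactly when $\Lg$ does not prove $\neg(x\wedge\neg x)$, and $\Lg_\bo$ is real complete for finite sets of premises exactly when $\Lg$ is. Their first criterion concerns arbitrary chains. It leaves open whether a contradiction that the logic tolerates can ever receive a positive \emph{real} degree of truth.

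In this paper we determine the exact difficulty of these questions for the logics $\Lg=\MTL+\varphi$, where the input $\varphi$ is a propositional axiom.

\begin{enumerate}
\item Real completeness of $\Lg$, or of $\Lg_\bo$, for theorems or for finite sets of premises, is $\Sigma^1_2$-complete. So is the existence of a left-continuous t-norm that validates $\varphi$ and gives some contradiction a positive degree (Theorem~\ref{complete}).
\item For one fixed $\varphi$, the common tautologies of the left-continuous t-norms validating $\varphi$ form a $\Pi^1_2$-complete set (Corollary~\ref{taut}).
\item Paraconsistency of the degree-preserving companion of $\Lg$ is $\Pi^0_1$-complete, and whether $\Lg$ is classical logic is $\Sigma^0_1$-complete. Both problems stay undecidable in the presence of the axiom $x\vee\neg x^4$ and become decidable with $x\vee\neg x^3$ (Section~\ref{classical}).
\end{enumerate}

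Thus no arithmetical condition on axioms, and not even a $\Pi^1_2$ condition, characterizes real completeness. The difficulty lies in the second step of the usual method. Completeness for rational chains is a $\Pi^0_2$ property, because the dense $\Lg$-chains form a finitely axiomatized elementary class, and all the logics in our lower bound for (1) have it. In particular, although finite strong real completeness implies strong rational completeness \cite{CEGGMN}, the latter does not even imply real completeness for theorems.

The closest earlier results that we know concern other logics. Thomason reduced second-order logic to modal consequence over Kripke frames and proved Kripke completeness undecidable \cite{Th75,Th82}; see \cite{CZ} for many further results of this kind. Linial and Post \cite{LP} proved that one cannot recognize axiomatizations of classical logic among arbitrary propositional calculi. Galatos and St.~John \cite{GSJ} found many undecidable commutative substructural logics without weakening. In fuzzy logic, non-arithmetical sets of real tautologies are known for \emph{first-order} languages \cite{Mon}.

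Our proofs rest on a simulation of ordered first-order structures by \MTL-chains, in which the real chains correspond to the countable well-ordered structures. It borrows three ideas. Gaps in a chain are filled as in Jenei and Montagna \cite{JM}. Universal sentences are turned into identities as in discriminator varieties \cite{McK}, using the definability of the projection $\triangle$ in nilpotent chains (see \cite{HNP}). Finally, every non-classical element is made to generate prescribed elements, as in constructions of almost minimal varieties \cite{KKU}.

Sections~\ref{prelimI} and~\ref{prelimII} fix the notions we need about fuzzy logics and ordered structures. Section~\ref{simulation} builds and axiomatizes the simulation. Section~\ref{real} applies it to real completeness, and Section~\ref{classical} to paraconsistency and classical logic. Section~\ref{conclusion} lists what remains open.

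\section{Preliminaries I: fuzzy logics and their LFIs}\label{prelimI}

\paragraph{Chains and completeness.}
A \emph{chain} (that is, an \MTL-chain) is a linear order with bounds $0<1$, equipped with a commutative, associative and monotone product with unit $1$, in which every residuum $x\to y=\max\{z: xz\le y\}$ exists. We put $\neg x=x\to0$ and read $\neg x^k$ as $\neg(x^k)$. Formulas are identified with terms in $\wedge,\vee,\cdot,\to,0,1$. A formula is \emph{valid} in a chain if it always takes the value $1$. An axiomatic extension $\Lg$ of \MTL\ is strongly complete for the \emph{$\Lg$-chains}, those in which its axioms are valid. \emph{G\"odel chains} have the minimum as their product, and their logic is G\"odel logic.

A chain is \emph{real} if its order is $[0,1]$, and \emph{rational} if its order is $[0,1]\cap\mathbb Q$. The products of real chains are the left-continuous t-norms. The logic $\Lg$ has the \RC, the \FSRC\ or the \SRC\ if it is complete with respect to the real $\Lg$-chains for empty, finite or arbitrary sets of premises, respectively. The \SQC\ is the analogue of the \SRC\ for rational chains. A \emph{partial embedding} of a subset of a chain is an injective map into a chain that preserves the operations whenever arguments and value lie in the subset.

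\begin{theorem}[\cite{CEGGMN}]\label{embed}
An axiomatic extension $\Lg$ of \MTL\ has the \SRC\ (the \SQC) iff every countable $\Lg$-chain embeds into a real (rational) $\Lg$-chain. It has the \FSRC\ iff every finite subset of an $\Lg$-chain has a partial embedding into a real $\Lg$-chain.
\end{theorem}

\paragraph{Paraconsistency.}
The \emph{degree-preserving companion} $\Lg^\le$ \cite{Bou} is the finitary logic in which $\gamma_1,\dots,\gamma_n$ entail $\psi$ iff $\Lg$ proves $\gamma_1\wedge\dots\wedge\gamma_n\to\psi$. Hence the \RC\ of $\Lg$ amounts to real completeness of $\Lg^\le$ for finite sets of premises. A logic is \emph{paraconsistent} if $\{x,\neg x\}$ does not entail every formula. It is an \emph{LFI} with respect to a formula $\bo x$ if, in addition, $\{\bo x,x,\neg x\}$ entails every formula while neither $\{\bo x,x\}$ nor $\{\bo x,\neg x\}$ does.

The logic $\Lg_\bo$ of \cite{CEG} adds to $\Lg$ a connective $\bo$ with finitely many axioms and rules. It is strongly complete for the $\Lg$-chains expanded by an operator such that $\bo0=\bo1=1$, $\bo x=0$ whenever $x\wedge\neg x>0$, and $\bo$ is non-decreasing on $\{x:\neg x=0\}$. Its real completeness properties are defined as above.

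\begin{theorem}[{\cite[Section 4]{CEG}}]\label{source}
Let $\Lg$ be an axiomatic extension of \MTL.
\begin{enumerate}
\item[(a)] $\Lg^\le$ is paraconsistent iff $\Lg$ does not prove $\neg(x\wedge\neg x)$.
\item[(b)] $\Lg_\bo$ is a conservative expansion of $\Lg$, and it has the \FSRC\ iff $\Lg$ does.
\end{enumerate}
\end{theorem}

Note that $\neg(x\wedge\neg x)$ fails in a chain iff its product has zero divisors.

\section{Preliminaries II: ordered structures}\label{prelimII}

A \emph{signature} $\tau$ is a finite set of function symbols of positive arity, including two unary symbols $s$ and $p$. Its first-order language also contains $<$ and a constant $o$. Any further constant is an abbreviation for the value at $o$ of a unary symbol.

\begin{definition}
An \emph{ordered structure} $M$ is a structure for this language in which $<$ is a linear order of the domain $D$ with least element $o$, each $d$ has the immediate successor $s(d)$, we have $p(s(d))=d$, and $p(d)=d$ whenever $s(p(d))\ne d$. An element $d$ is a \emph{limit}, written $\Lim(d)$, if $d\neq o$ and $p(d)=d$.
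\end{definition}

These conditions are universal, and they make $o$, $s$ and $p$ depend only on the order. From now on, a \emph{model} of a sentence of this language always means an ordered structure satisfying it. We identify the order of a well-ordered model with a limit ordinal.

\begin{definition}
A universal sentence $\theta$ has \emph{enough well-ordered models} if every existential sentence true in some model of $\theta$ is true in some well-ordered model of $\theta$.
\end{definition}

By passing to the substructure generated by the witnesses, both models can be taken countable.

\begin{lemma}\label{place}
Let $Y$ be a finite subset of an ordered structure, with $o\in Y$. There is a strictly increasing map $f\colon Y\to\omega^2\setminus\{\omega\}$ with $f(o)=0$ that preserves $s$ and $p$ whenever argument and value lie in $Y$.
\end{lemma}

\begin{proof}
Put two elements in the same block if only finitely many elements lie between them. Blocks are convex, of type $\omega$ or $\mathbb Z$, and the first elements of blocks are $o$ and the limits. Let $K_0<\dots<K_l$ be the blocks meeting $Y$. Replace each $K_i$ of type $\mathbb Z$ by a final segment of type $\omega$ that starts strictly below $Y\cap K_i$. Map $K_0$ isomorphically onto $\omega$ and, for $i\ge1$, map $K_i$ isomorphically onto $[\omega\cdot(i+1),\omega\cdot(i+2))$. Then restrict to $Y$.
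\end{proof}

\begin{corollary}\label{orderfree}
A universal sentence in which $<$, $s$ and $p$ do not occur has enough well-ordered models.
\end{corollary}

\begin{proof}
Suppose a quantifier-free formula holds of a tuple in a countable model. Let $Y$ consist of $o$ and the values of all its subterms at that tuple. Extend the map $f$ of Lemma~\ref{place} to a bijection $D\to\omega^2$, and transport along it all functions other than $s$ and $p$. Both the sentence and the formula remain true.
\end{proof}

\section{Axiomatizing fuzzy logics that simulate ordered structures}\label{simulation}

Throughout this section $\tau$ is a signature and $M$ is an ordered structure with domain $D$.

\subsection{The chains $S(M)$}

The operations of a chain are monotone or antitone in each argument, whereas those of $M$ are arbitrary. We get around this by observing that $\bar d\mapsto(\bar d,F(\bar d))$ is increasing for the lexicographic order, whatever $F$ is.

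Fix $k\ge2$ greater than all arities in $\tau$. Order $U=D^k$ lexicographically, with least element $\bar o=(o,\dots,o)$. Let $g_1,\dots,g_m$ list the following binary operations on $U$, beginning with the first family:
\begin{align*}
g_j(u,v)&=(u_1,\dots,u_j,v_1,\dots,v_{k-j}) &&(1\le j<k),\\
g_F(u,v)&=(u_1,\dots,u_r,F(u_1,\dots,u_r),o,\dots,o) &&(F\in\tau\text{ of arity }r).
\end{align*}
Each is non-decreasing in both arguments. We merge them into a single operation. Put $N=m+4$ and
\[
E=\{\zE\}\cup(\{1,\dots,N\}\times U)\cup\{\infty\},
\]
with $\zE$ least, $\infty$ greatest, and the pairs ordered lexicographically. We call $i$ the \emph{level} of $(i,u)$ and write $\eps=(1,\bar o)$. Every $e\ne\infty$ has an immediate successor $e^+$: we have $\zE^+=\eps$, and otherwise $e^+$ is obtained by applying $s$ to the last coordinate.

Let $+$ be the commutative operation on $E$ for which $\zE$ is neutral, $\infty$ is absorbing,
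\[
(2,u)+(j+2,v)=(j+4,g_j(u,v))\qquad(1\le j\le m),
\]
and, for all other unordered pairs of levels,
\[
(i,u)+(j,v)=\begin{cases}(i+j,\max(u,v))&\text{if }i+j\le N,\\ \infty&\text{otherwise.}\end{cases}
\]
Since levels add, $+$ is monotone, and $e+e'=\zE$ only if $e=e'=\zE$. It need not be associative.

The set $E$ is a finite disjoint union of \emph{pieces}, each a single point or a copy of $D^k$. An element of such a set is given by its piece and its \emph{coordinates} in $D$. We call a relation \emph{explicit} if, for each choice of pieces for its arguments, it is defined by a quantifier-free formula about their coordinates. We call an operation \emph{explicit} if, for each such choice, there are finitely many quantifier-free cases, in each of which the value lies in a fixed piece and has coordinates given by fixed terms. The formulas and terms must be independent of $M$ and computable from $\tau$. The order of $E$ and the operation $+$ are clearly explicit.

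\begin{lemma}\label{minus}
For all $e,e'\in E$ there is a least $e''$ with $e+e''\ge e'$. If we denote it by $e'\ominus e$, then $\ominus$ is explicit.
\end{lemma}

\begin{proof}
The answer is $\zE$ if $e'\le e$, and it is $e'$ if $e=\zE$. So let $e=(i,u)<e'$. If $e'=\infty$ the answer is $(N+1-i,\bar o)$, and if $e'$ has level $i$ it is $\eps$.

There remains $e'=(i+j,w)$ with $j\ge1$. Write $e+(j,v)=(i+j,G(v))$. If there is a least $v$ with $G(v)\ge w$, the answer is $(j,v)$. If there is no such $v$ at all, it is $(j+1,\bar o)$. We check that one of these alternatives holds, and find $v$.
\begin{itemize}
\item Let $G(v)=\max(u,v)$. Then $v=\bar o$ if $u\ge w$, and $v=w$ otherwise.
\item Let $G(v)=g_l(v,u)$. For some $r\geq1$, the tuple $G(v)$ begins with $v_1,\dots,v_r$ and depends on no other coordinate of $v$. So $v=(w_1,\dots,w_r,o,\dots,o)$ if this tuple satisfies $G(v)\ge w$, and $v=(w_1,\dots,w_{r-1},s(w_r),o,\dots,o)$ otherwise.
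\item Let $G(v)=g_l(u,v)$. If $G(\bar o)\ge w$, then $v=\bar o$. Otherwise, if $l<k$ and $u,w$ agree in their first $l$ coordinates, then $v=(w_{l+1},\dots,w_k,o,\dots,o)$. In the remaining cases there is no solution.\qedhere
\end{itemize}
\end{proof}

To obtain an associative product we place arguments and values of $+$ in two different copies of $E$.

\begin{definition}
The set $S(M)$ consists of three points $0,t,1$ and of elements $a(e)$ and $b(e)$ for $e\in E$. It is ordered by
\[
0<t<b(e)<a(e')<1\qquad(e,e'\in E),
\]
with $a$ and $b$ strictly order-reversing. Put $c=a(\zE)$. The product is commutative, has unit $1$, satisfies
\[
a(e)\,a(e')=b(e+e'),\qquad c\,b(\zE)=t,
\]
and is $0$ in all other cases. The pieces of $S(M)$ are $\{0\},\{t\},\{1\}$ and the images under $a$ and $b$ of the pieces of $E$.
\end{definition}

\begin{lemma}\label{chain}
$S(M)$ is a chain in which $x^4=0$ for all $x<1$, and every non-zero element has an immediate predecessor. Its order, the relation of being consecutive, its product and its residuum are explicit.
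\end{lemma}

\begin{proof}
Monotonicity of the product follows from that of $+$. A product of three elements below $1$, however bracketed, is $t$ if all three equal $c$, and is $0$ otherwise. This gives associativity and $x^4=0$. For $1>x>y$ the residuum $x\to y$ is $c$, with these exceptions:
\begin{gather*}
a(e)\to b(e')=a(e'\ominus e),\qquad a(e)\to t=b(\zE),\\
\neg c=b(\eps),\qquad \neg a(e)=b(\zE)\ \text{ for }e\ne\zE,\qquad \neg b(\zE)=a(\eps).
\end{gather*}
The pairs of consecutive elements are
\begin{equation}\label{gaps}
(0,t),\quad (t,b(\infty)),\quad (b(e^+),b(e)),\quad (b(\zE),a(\infty)),\quad (a(e^+),a(e)),\quad (c,1),
\end{equation}
where $e\neq\infty$. The remaining claims follow from these lists and Lemma~\ref{minus}.
\end{proof}

\subsection{Inflations}

We now fill the gaps \eqref{gaps}, following \cite{JM}.

\begin{definition}
An \emph{inflation} of $S=S(M)$ is a linear order $A\supseteq S$ in which every $x\in A\setminus S$ lies between two consecutive elements $x\dn<x\up$ of $S$. For $x\in S$ we put $x\dn=x\up=x$. The product of $A$ is
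\begin{equation}\label{product}
xy=\begin{cases}x\up y\up&\text{if }x,y\le c,\\ \min(x,y)&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

\begin{lemma}
An inflation $A$ of $S$ is a chain having $S$ as a subalgebra. For $x>y$,
\begin{equation}\label{residuum}
x\to y=\begin{cases}x\up\to y\dn&\text{if }x\le c,\\ y&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
If $0<x\le c$, then $x\up c$ is an element of $S$ strictly below $x\up$, so $x\up c\le x$. This gives monotonicity. The product is associative on $[0,c]$ and on $(c,1]$, and the elements of the second set act as units on the first, so it is associative on $A$.

The second case of \eqref{residuum} is clear. Let $y<x\le c$. No $z>c$ satisfies $xz\le y$. For $z\le c$ we have $xz\le y$ iff $x\up z\up\le y\dn$ iff $z\le x\up\to y\dn$. Finally, $x\up\to y\dn\le c$ because $x\up>y\dn$.
\end{proof}

Observe that $M$ is well-ordered iff $E$ is, and hence iff $S(M)$ has no infinite strictly increasing sequence.

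\begin{lemma}\label{fill}
\begin{enumerate}
\item[(a)] Every countable inflation of $S(M)$ is a subalgebra of an inflation isomorphic to a rational chain.
\item[(b)] If some inflation of $S(M)$ is isomorphic to a real chain, then $M$ is well-ordered.
\item[(c)] If $M$ is countable and well-ordered, then the inflation $S^{\mathbb R}(M)$ obtained by inserting an open real interval into every gap is isomorphic to a real chain.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend the order inserted in each gap to a countable dense order without endpoints. The result is countable, bounded and dense, and \eqref{product} and \eqref{residuum} show that the operations are preserved.

(b) Suppose that $x$ is the supremum of an infinite strictly increasing sequence in $S(M)$. If $x\in S(M)$, its immediate predecessor in $S(M)$ is a smaller upper bound. If $x\notin S(M)$, then $x\dn$ is one. Both are impossible.

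(c) Give the non-zero elements of $S(M)$ positive weights with sum $1$, and let $\pi(x)$ be the total weight of the elements $\le x$. Then $\pi$ is an order embedding into $[0,1]$ that preserves the bounds. It suffices to show that every real $r\in[0,1]$ outside its image lies between the images of two consecutive elements. There is a greatest $x$ with $\pi(x)<r$, since $S(M)$ has no infinite increasing sequence. If $x$ had no immediate successor, the weight of $(x,y]$ would tend to $0$ as $y$ decreases towards $x$. Then $\pi(y)<r$ for some $y>x$, a contradiction.
\end{proof}

\subsection{Recovering the structure by terms}

Call a chain \emph{$4$-nilpotent} if $x^4=0$ for all $x<1$. In such a chain $(x\to y)^4$ is $1$ if $x\le y$, and $0$ otherwise. Hence every quantifier-free first-order formula about the chain has a term $\chi$ as its characteristic function. Definitions by cases also produce terms, namely $(\chi\wedge x)\vee(\neg\chi\wedge y)$. An inflation is $4$-nilpotent iff nothing is inserted between $c$ and $1$.

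For $d\in D$ put $\hat d=(d,o,\dots,o)\in U$. We identify $d$ with the element $a(1,\hat d)$ of $S(M)$. This identification reverses the order.

\begin{lemma}\label{decode}
From $\tau$ one can compute terms, with one extra variable $z$, that define the following in every $4$-nilpotent inflation of every $S(M)$, for every value $z\notin\{0,1\}$:
\begin{enumerate}
\item[(a)] for each piece of $S(M)$, the map from coordinates in $D$ to elements of the piece, and the maps from these elements back to their coordinates;
\item[(b)] the element $o$ and the functions $F\in\tau$ on $D$;
\item[(c)] the maps $x\mapsto x\up$ and $x\mapsto x\dn$, and the characteristic function of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\neg z=\neg(z\up)$, so by the proof of Lemma~\ref{chain} the set $\{\neg z,\neg\neg z\}$ is $\{c,b(\eps)\}$ or $\{a(\eps),b(\zE)\}$. Thus $y=\neg z\vee\neg\neg z$ is $c$ or $a(\eps)$. Since $\neg c^2=a(\eps)$ and $\neg a(\eps)^2=c$, in both cases
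\[
c=y\vee\neg y^2 .
\]
So we have terms for $c$, $a(\eps)$ and $t=c^3$. The equations
\begin{gather*}
b(e)=c\,a(e),\qquad a(e)=c\to b(e),\\
a(e+e')=c\to a(e)a(e'),\qquad a(e'\ominus e)=a(e)\to c\,a(e')
\end{gather*}
let us pass between the two copies of $E$ and compute $+$ and $\ominus$ by terms. We may therefore work in $E$.

Repeated addition of $\eps$ gives all the constants $(i,\bar o)$ and $\infty$. Comparison with these constants decides in which piece an element of $S(M)$ lies. For $1\le i<N$,
\[
(i,u)+\eps=(i+1,u),\qquad (i+1,u)\ominus\eps=(i,u),
\]
so terms can move a tuple $u$ between any two levels. Consequently they compute every $g_j$ on the copy of $U$ at level $1$. Now
\[
(d_1,\dots,d_k)=g_{k-1}(\cdots g_2(g_1(\hat d_1,\hat d_2),\hat d_3)\cdots,\hat d_k).
\]
Conversely, $\widehat{u_1}=g_1(u,\bar o)$, and any other coordinate is brought to the first position by
\[
(j+4,u)\ominus(2,u)=(j+2,(u_{j+1},\dots,u_k,o,\dots,o))\qquad(1\le j<k).
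\]
This proves (a). For (b), the element $o$ is $a(\eps)$, and $F(d_1,\dots,d_r)$ is coordinate $r+1$ of $g_F((d_1,\dots,d_r,o,\dots,o),\bar o)$.

For (c), the case $x=1$ is trivial. If $b(\zE)<x\le c$, then $x\up=c\to cx$. If $b(\infty)\le x\le b(\zE)$, then $x\dn=c(c\to x)$. If $x<b(\infty)$, then $x\dn$ is $t$ or $0$, according as $x\ge t$ or not. In each case $x\in S(M)$ iff $x$ equals the element just found. If it does not, the other end of its gap is read from \eqref{gaps}: it is a constant, or it is obtained by applying $s$ or $p$ to the last coordinate. Finally, $x\in D$ iff $x$ lies in the piece $a(\{1\}\times U)$ of $S(M)$ and equals its own first coordinate.
\end{proof}

\begin{proposition}\label{universal}
From a universal sentence $\theta$ one can compute a universal sentence $\sigma_\theta$ in the language of chains with the following property. A $4$-nilpotent chain $B$ satisfies $\sigma_\theta$ iff $B=\{0,1\}$ or $B$ is isomorphic to an inflation of $S(M)$ for some model $M$ of $\theta$.
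\end{proposition}

\begin{proof}
The terms of Lemma~\ref{decode} can be evaluated in any chain $B$. Let $\sigma_\theta$ say that the following hold for every $z\notin\{0,1\}$.
\begin{enumerate}
\item[(i)] The set on which the term for $D$ has value $1$ contains the value of the term for $o$ and is closed under the terms for the symbols of $\tau$. With the reverse of the order of $B$, it is an ordered structure $M'$ satisfying $\theta$.
\item[(ii)] The map $h\colon S(M')\to B$, given on each piece by the term that builds an element from its coordinates, is an embedding of chains.
\item[(iii)] For every $x$, the values of the terms $x\dn$ and $x\up$ lie in the image of $h$. Either both equal $x$, or they are the images of consecutive elements and $x\dn<x<x\up<1$.
\item[(iv)] $xy=x\up y\up$ for all $x,y<1$.
\end{enumerate}
Clause (i) is universal because $\theta$ and the definition of an ordered structure are. By Lemma~\ref{chain}, clause (ii) is a finite conjunction of universal statements about coordinates. In (iii), we express that an element lies in the image of $h$ by saying that, for one of the finitely many pieces, its coordinate terms take values in $M'$ from which the element is rebuilt. This condition is quantifier-free, and by Lemma~\ref{chain} so is consecutiveness. Hence $\sigma_\theta$ is universal.

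The two-element chain satisfies $\sigma_\theta$ vacuously, and the inflations in the statement satisfy it by Lemma~\ref{decode}. Conversely, let $B$ satisfy $\sigma_\theta$ and fix $z\in B\setminus\{0,1\}$. By (i)--(iv), $B$ has the order and the product of an inflation of $S(M')$, where $M'$ is a model of $\theta$. Order and product determine the residuum.
\end{proof}

\subsection{The logics $\Lg_\theta$}

To allow elements between $c$ and $1$ we use the axiom
\begin{equation}\tag{N}
\neg x^4\vee((x\wedge y)\to xy).
\end{equation}
It is valid in a chain $A$ iff every $x$ in the upper set $T=\{x:x^4\neq0\}$ satisfies $xy=\min(x,y)$ for all $y$. In that case $A^\flat=(A\setminus T)\cup\{1\}$ is a $4$-nilpotent subalgebra. Indeed, if $y<x\notin T$, then $xz=x>y$ for all $z\in T$, so $x\to y\notin T$. Moreover, the term $x\vee\neg\neg x^4$ sends $T$ to $1$ and fixes all other elements, so it maps $A$ onto $A^\flat$.

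Given a universal sentence $\sigma$ about chains, take the term that is the characteristic function of its matrix in $4$-nilpotent chains, and substitute $x\vee\neg\neg x^4$ for each variable $x$. Call the resulting formula $\sigma^\sharp$. For every chain $A$ validating (N),
\begin{equation}\label{sharp}
\sigma^\sharp\text{ is valid in }A\quad\text{iff}\quad A^\flat\text{ satisfies }\sigma .
\end{equation}

\begin{definition}
For a universal sentence $\theta$, let $\varphi_\theta$ be the conjunction of (N) and $\sigma_\theta^\sharp$, and let $\Lg_\theta=\MTL+\varphi_\theta$.
\end{definition}

\begin{proposition}\label{chains}
\begin{enumerate}
\item[(a)] Up to isomorphism, the $\Lg_\theta$-chains are the G\"odel chains and the inflations of the chains $S(M)$, where $M$ is a model of $\theta$.
\item[(b)] From an existential sentence $\alpha$ of signature $\tau$ one can compute a formula $\psi_\alpha$ that is valid in all G\"odel chains, and that fails in an inflation of $S(M)$ iff $\alpha$ is true in $M$.
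\end{enumerate}
\end{proposition}

\begin{proof}
G\"odel chains and inflations validate (N). A chain $A$ validating (N) is a G\"odel chain iff $A^\flat=\{0,1\}$, and by \eqref{product} it is an inflation of $S(M)$ iff $A^\flat$ is. So (a) follows from \eqref{sharp} and Proposition~\ref{universal}. For (b), use the terms of Lemma~\ref{decode} to write a universal sentence $\sigma$ saying that, for every $z\notin\{0,1\}$, no tuple in $D$ satisfies the matrix of $\alpha$. Put $\psi_\alpha=\sigma^\sharp$.
\end{proof}

\begin{theorem}[Simulation]\label{sim}
Let $\theta$ be a universal sentence.
\begin{enumerate}
\item[(a)] $\Lg_\theta$ has the \SQC.
\item[(b)] If $\theta$ has no model, then $\Lg_\theta$ is G\"odel logic. Otherwise $\Lg_\theta^\le$ is an LFI with respect to $\bo x=(\neg(x\wedge\neg x))^4$.
\item[(c)] If $\theta$ has a well-ordered model, then some real $\Lg_\theta$-chain has zero divisors. Otherwise the only real $\Lg_\theta$-chain is the G\"odel one.
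\item[(d)] $\Lg_\theta$ has the \RC\ iff it has the \FSRC\ iff $\theta$ has enough well-ordered models.
\item[(e)] $\Lg_\theta$ has the \SRC\ iff $\theta$ has no model.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Proposition~\ref{chains} and Theorem~\ref{embed} throughout. Countable G\"odel chains embed into the rational and the real G\"odel chain, so only inflations need attention. Item (a) follows from Lemma~\ref{fill}(a), and item (c) from Lemma~\ref{fill}(b,c).

(b) The first claim is immediate. If $M$ is a model of $\theta$, then $c\wedge\neg c>0$ in $S(M)$, so $\Lg_\theta^\le$ is paraconsistent. In any $\Lg_\theta$-chain, if $y=x\wedge\neg x>0$, then $\neg y\notin T$, because $y\cdot\neg y=0$. Hence $\bo x=0$. It follows that $\bo x\wedge x\wedge\neg x=0$ always holds. The other two conditions on an LFI follow from $\bo0=\bo1=1$.

(d) The \FSRC\ implies the \RC. Assume the \RC, and let an existential sentence $\alpha$ be true in a model $M$ of $\theta$. Then $\psi_\alpha$ fails in $S(M)$, and hence in a real $\Lg_\theta$-chain. That chain is an inflation of $S(M')$ for a model $M'$ of $\theta$ and $\alpha$, and $M'$ is well-ordered by Lemma~\ref{fill}(b).

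Now assume that $\theta$ has enough well-ordered models. Let $Y$ be a finite subset of an inflation of $S(M)$, where $M$ is a model of $\theta$. We may suppose that $0,c,1\in Y$. Put $Z=\{x\dn,x\up:x\in Y\}$. By Lemma~\ref{chain}, one quantifier-free formula about the coordinates of the members of $Z$ expresses their order, which of them are consecutive in $S(M)$, and all true equations $xy=z$ and $x\to y=z$ among them. This formula is satisfied in a countable well-ordered model $M'$ of $\theta$. Keeping the pieces and using the new coordinates, we get a map $f\colon Z\to S(M')$ preserving all this information.

Extend $f$ to $Y$ by sending the finitely many points of $Y$ in each gap increasingly into the corresponding inserted interval of $S^{\mathbb R}(M')$. Then $f$ is strictly increasing, preserves $0,c,1$, and commutes with $x\mapsto x\dn$ and $x\mapsto x\up$. By \eqref{product} and \eqref{residuum} it is a partial embedding of $Y$. By Lemma~\ref{fill}(c), $\Lg_\theta$ has the \FSRC.

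(e) G\"odel logic has the \SRC. If $\theta$ has a model, then by compactness it has a countable model $M$ that is not well-ordered. Suppose that $S(M)$ embeds into a real $\Lg_\theta$-chain. The latter is an inflation of $S(M')$ with $M'$ well-ordered. Each $b(e)=c\,a(e)$ is a product of two nilpotent elements, so by \eqref{product} its image lies in $S(M')$. This gives an infinite strictly increasing sequence in $S(M')$, which is impossible.
\end{proof}

\section{About real completeness}\label{real}

The simulation already separates rational from real semantics.

\begin{example}\label{example}
Let $\theta$ say that a constant $\ell$ is a limit, and that $R(y)$ is a limit smaller than $y$ whenever $y$ is a limit. It has a model, whose order is $\omega$ followed by copies of $\omega$ indexed by the negative integers. It has no well-ordered model. So $\Lg_\theta$ has the \SQC\ and $\Lg_\theta^\le$ is an LFI, and yet every contradiction has degree $0$ in every real $\Lg_\theta$-chain.
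\end{example}

Next we record, in the form we need, the familiar fact that first-order sentences about well-orders express $\Sigma^1_2$ properties.

\begin{lemma}\label{coding}
For every $\Sigma^1_2$ set $C\subseteq\mathbb N$ there is a universal sentence $\eta$, with a constant $q$, such that for every $n$:
\begin{enumerate}
\item[(a)] if $\eta$ and $q=s^n(o)$ have a common well-ordered model, then $n\in C$;
\item[(b)] if $n\in C$, they have a common model on every sufficiently large countable limit ordinal.
\end{enumerate}
\end{lemma}

\begin{proof}
By the normal form theorem \cite[Chapter 16]{Rogers}, there are trees $\mathcal T(n,X)$ of finite sequences of natural numbers, computable uniformly in $n$ and $X\subseteq\mathbb N$, such that $n\in C$ iff $\mathcal T(n,X)$ is well-founded for some $X$. Let $\chi(n,X,i,j)$ be an arithmetical formula saying that $i$ and $j$ code nodes of $\mathcal T(n,X)$, the second properly extending the first.

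Take constants $w,q$, binary symbols for addition and multiplication, and unary symbols $P,\rho$. Write a first-order sentence saying that:
\begin{itemize}
\item $w$ is the least limit and $q<w$;
\item the elements below $w$ are closed under addition and multiplication, which satisfy their recursion equations there;
\item $\rho(j)<\rho(i)$ for all $i,j<w$ satisfying $\chi(q,X,i,j)$, where $X=\{x<w:P(x)=o\}$ and the quantifiers of $\chi$ range below $w$.
\end{itemize}
Let $\eta$ be its Skolem form. In a well-ordered model, the elements below $w$ form the standard model of arithmetic, and $\rho$ shows that $\mathcal T(q,X)$ is well-founded. This proves (a). A well-founded tree on $\mathbb N$ has a rank function into a countable ordinal, which gives (b).
\end{proof}

This does not yet give a lower bound for completeness. By Theorem~\ref{sim}(d), we need the existence of \emph{one} well-ordered model to guarantee that there are \emph{enough} of them. To this end we let every limit carry its own attempt at a model of $\eta$. An attempt may fail, provided that each failure points to a smaller limit. In a well-order the attempt at the least limit must succeed. On the other hand, no existential sentence can say that a given limit is the least one.

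\begin{theorem}\label{main}
For every $\Sigma^1_2$ set $C\subseteq\mathbb N$ there is a computable sequence of formulas $\varphi_n$ such that the logics $\Lg_n=\MTL+\varphi_n$ satisfy the following.
\begin{enumerate}
\item[(a)] For all $n$, $\Lg_n$ has the \SQC\ and $\Lg_n^\le$ is an LFI.
\item[(b)] If $n\in C$, then $\Lg_n$ has the \FSRC.
\item[(c)] If $n\notin C$, then the minimum is the only left-continuous t-norm validating $\varphi_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eta$ from Lemma~\ref{coding}, and write the conjunction of $\eta$ and $q=s^n(o)$ as $\forall\bar x\,\mu(\bar x)$ with $\mu$ quantifier-free. For each function symbol $F$ of its signature other than $s$ and $p$, introduce a symbol $F^*$ with one more argument. Obtain $\mu^*(y,\bar x)$ from $\mu$ by replacing each $F(\dots)$ with $F^*(y,\dots)$. The new signature consists of $s$, $p$, the symbols $F^*$, a symbol $R$, and the unary symbol for a constant $\ell$. Let $\theta_n$ be $\forall y\,\forall\bar x\,\nu(y,\bar x)$, where $\nu$ is the conjunction of $\Lim(\ell)$ and
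\[
\Lim(y)\ \Longrightarrow\ \Bigl(\mu^*(y,\bar x)\ \text{ or }\ \bigl(\Lim(R(y,\bar x))\text{ and }R(y,\bar x)<y\bigr)\Bigr).
\]
Put $\varphi_n=\varphi_{\theta_n}$. We apply Theorem~\ref{sim}.

(a) The sentence $\theta_n$ has a model. Use the order of Example~\ref{example}, let $\ell$ be a limit, and let $R(y,\bar x)$ be a smaller limit whenever $y$ is a limit.

(c) In a well-ordered model of $\theta_n$ there is a least limit, namely $\omega$. So $\mu^*(\omega,\bar x)$ holds for all $\bar x$, and the functions $F^*(\omega,\dots)$ form a well-ordered model of $\forall\bar x\,\mu$. By Lemma~\ref{coding}(a), $n\in C$. Hence $\theta_n$ has no well-ordered model if $n\notin C$.

(b) Let $n\in C$. We show that $\theta_n$ has enough well-ordered models. Suppose that a quantifier-free formula $\beta$ holds of a tuple $\bar d$ in a model $M$ of $\theta_n$. Let $Y_0$ consist of $o$, the entries of $\bar d$, and the values of the subterms of $\beta$ at $\bar d$. Let $Y$ consist of $Y_0$ and the values of the subterms of $\nu$ at all tuples from $Y_0$. Both sets are finite. Take $f\colon Y\to\omega^2\setminus\{\omega\}$ from Lemma~\ref{place}. By Lemma~\ref{coding}(b), there is a model $W$ of $\forall\bar x\,\mu$ on a countable limit ordinal $\lambda\ge\omega^2$. Define an ordered structure $M'$ on $\lambda$ as follows.
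\begin{itemize}
\item If $G$ is a symbol $F^*$ or the symbol for $\ell$, put $G(f\bar y)=f(G^M(\bar y))$ whenever $\bar y$ and $G^M(\bar y)$ lie in $Y$.
\item Put $R(f\bar y)=f(R^M(\bar y))$ for all tuples $\bar y$ from $Y_0$. Here $R^M(\bar y)\in Y$, as $R(y,\bar x)$ is a subterm of $\nu$.
\item Put $F^*(\omega,\bar x)=F^W(\bar x)$. This does not conflict with the first clause, since $f$ omits $\omega$.
\item Let all remaining values of these symbols be $\omega$.
\end{itemize}
By induction on subterms, $\beta$ holds of $f\bar d$ in $M'$. In the same way $\nu$ holds of all tuples from $f(Y_0)$, since in $\nu$ the symbol $R$ is applied only to variables. In particular $\Lim(\ell)$ holds in $M'$. Consider any other tuple $(y,\bar x)$ in which $y$ is a limit. If $y=\omega$, then $\mu^*(y,\bar x)$ holds by the choice of $W$. If $y>\omega$, then $R(y,\bar x)=\omega$ is a smaller limit. Thus $M'$ is a well-ordered model of $\theta_n$ in which $\beta$ is satisfied.
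\end{proof}

Completeness of a set for a complexity class is meant with respect to computable many-one reductions.

\begin{theorem}\label{complete}
Each of the following properties of a formula $\varphi$, where $\Lg=\MTL+\varphi$, is $\Sigma^1_2$-complete:
\begin{enumerate}
\item[(a)] $\Lg$ has the \RC;
\item[(b)] $\Lg$ has the \FSRC;
\item[(c)] $\Lg_\bo$ has the \RC;
\item[(d)] $\Lg_\bo$ has the \FSRC;
\item[(e)] some left-continuous t-norm with zero divisors validates $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the lower bounds, take the sequence of Theorem~\ref{main}. By Theorem~\ref{source}, neither $\Lg_n$ nor $(\Lg_n)_\bo$ proves $\neg(x\wedge\neg x)$. If $n\in C$, both logics have the \FSRC, so $\varphi_n$ satisfies (a)--(d); it satisfies (e) because $\neg(x\wedge\neg x)$ must fail in a real chain. If $n\notin C$, that formula is valid in all real chains of either logic, so all five properties fail.

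For the upper bounds, code a left-continuous t-norm by the real number that lists its values at rational pairs. An operator $\bo$ is non-decreasing on $(0,1]$, so we code it by its restriction to a countable set containing the rationals and its discontinuities. The graphs of the product, the residuum and $\bo$ are arithmetical in the code, each being given by a countable supremum. The relation ``the formula $\psi$ has value $1$ at a given tuple'' is then $\Delta^1_1$ uniformly in $\psi$, since we may quantify either existentially or universally over the values of its subformulas.

Consequently, being the code of a real $\Lg$-chain or $\Lg_\bo$-chain is $\Pi^1_1$, uniformly in $\varphi$. The existence of a real countermodel to a given finite inference is therefore $\Sigma^1_2$. This covers (e). Each of (a)--(d) says that every inference in a computable list is derivable or has a real countermodel. Derivability is $\Sigma^0_1$, and $\Sigma^1_2$ is closed under disjunction and number quantifiers.
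\end{proof}

\begin{corollary}\label{taut}
There is a formula $\varphi$ such that the set of propositional formulas valid for all left-continuous t-norms validating $\varphi$ is $\Pi^1_2$-complete.
\end{corollary}

\begin{proof}
Take $\eta$ from Lemma~\ref{coding} for a $\Sigma^1_2$-complete set $C$, and put $\varphi=\varphi_\eta$. Let $\alpha_n$ be the sentence $q=s^n(o)$. By Proposition~\ref{chains} and Lemmas~\ref{fill} and~\ref{coding}, $\psi_{\alpha_n}$ fails in some real $\Lg_\eta$-chain iff $n\in C$. The upper bound was shown in the preceding proof.
\end{proof}

\begin{remark}
The existence of a transitive model of ZFC is a $\Sigma^1_2$ statement. The proof of Theorem~\ref{main} therefore yields a formula $\varphi$ for which ZFC proves that $\MTL+\varphi$ has the \RC\ iff ZFC has a transitive model. If such a model exists, this logic is real complete, but that fact does not follow from ZFC together with all true arithmetical sentences: it fails in a transitive model of least height.
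\end{remark}

\section{Recognizing paraconsistency and classical logic}\label{classical}

We now turn to the criterion of Theorem~\ref{source}(a), which involves arbitrary chains.

\begin{theorem}\label{undec}
The set of formulas $\varphi$ for which $(\MTL+\varphi)^\le$ is paraconsistent is $\Pi^0_1$-complete. The set of those for which $\MTL+\varphi$ is classical logic is $\Sigma^0_1$-complete. Both lower bounds hold among logics that prove $x\vee\neg x^4$. The first also holds among logics that have the \FSRC, and among the latter the \SRC\ is undecidable.
\end{theorem}

\begin{proof}
The first upper bound follows from Theorem~\ref{source}(a). For the second, $\MTL+\varphi$ is classical logic iff $\varphi$ is a classical tautology and $\MTL+\varphi$ proves $x\vee\neg x$.

Satisfiability of relational first-order sentences without equality is $\Pi^0_1$-complete, and such a sentence is satisfiable iff it is satisfiable in a countably infinite domain. Given one, replace each atom $Q(\bar x)$ by $F_Q(\bar x)=o$, with $F_Q$ a new symbol, and take the Skolem form $\theta$. Ordering the domain in type $\omega$, we see that $\theta$ has a model in our sense iff the given sentence is satisfiable.

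By Corollary~\ref{orderfree} and Theorem~\ref{sim}, $\Lg_\theta$ always has the \FSRC. Its degree-preserving companion is paraconsistent iff $\theta$ has a model, and it has the \SRC\ iff $\theta$ has none. Now add the axiom $x\vee\neg x^4$, which is valid exactly in the $4$-nilpotent chains. If $\theta$ has no model, only the two-element chain is left, and we obtain classical logic. If $\theta$ has a model $M$, then $S(M)$ is left, so the logic is not classical and its companion is paraconsistent.
\end{proof}

The exponent $4$ cannot be lowered.

\begin{proposition}
For $\Lg=\MTL+(x\vee\neg x^3)+\varphi$, one can decide from $\varphi$ whether $\Lg^\le$ is paraconsistent and whether $\Lg$ is classical logic.
\end{proposition}

\begin{proof}
Let $A$ be an $\Lg$-chain with more than two elements. Every product of three elements below $1$ is $0$. Let $z$ be a non-zero product of two elements below $1$ if there is one, and any element other than $0$ and $1$ otherwise. Then $zy=0$ for all $y<1$. So $c=\neg z$ is the greatest element below $1$, and $c\wedge\neg c\ge z>0$.

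The set $\{0,c^2,\neg c,c,1\}$ is a subalgebra. It is closed under products because $c^2\le\neg c\le c$. For members $1>x>y$, either $cx\le y$ and $x\to y=c$, or else $x=c$, $y=0$ and $x\to y=\neg c$.

It follows that $\Lg^\le$ is paraconsistent iff there is an $\Lg$-chain with three, four or five elements. Likewise, $\Lg$ is classical logic iff there is no such chain and $\varphi$ is a classical tautology. Both conditions are decidable.
\end{proof}

The simulation also shows that real completeness does not make a finitely axiomatized logic decidable.

\begin{corollary}
There is a formula $\varphi$ such that $\Lg=\MTL+\varphi$ has the \FSRC, $\Lg^\le$ is an LFI, and the set of theorems of $\Lg$ is undecidable.
\end{corollary}

\begin{proof}
Let $\theta$ state that a binary operation is associative, and take $\Lg=\Lg_\theta$. The first two properties follow from Corollary~\ref{orderfree} and Theorem~\ref{sim}. Let $\alpha$ be the negation of a quasi-identity of semigroups. It is true in some semigroup iff it is true in a countably infinite one, and hence iff it is true in a model of $\theta$. By Proposition~\ref{chains}, the quasi-identity holds in all semigroups iff $\Lg$ proves $\psi_\alpha$. The word problem for semigroups is undecidable \cite{Post}.
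\end{proof}

\section{Concluding remarks}\label{conclusion}

Whether an axiom over \MTL\ allows a contradiction to have a positive degree is a $\Pi^0_1$-complete question if degrees may come from any chain, and a $\Sigma^1_2$-complete question if they must be real numbers. The same gap makes real completeness, for theorems or for finitely many premises, as complex as its definition allows. General methods for proving it, such as those of \cite{BCS,BT}, must therefore either give only sufficient conditions or be restricted to special classes of axioms.

Two questions remain open. For the \SRC\ we have proved only undecidability; by Theorem~\ref{sim}(e), the logics $\Lg_\theta$ cannot give a non-arithmetical lower bound. Also, the chains $S(M)$ have a non-involutive negation, and we do not know whether Theorem~\ref{complete}(a)--(d) holds for extensions of involutive \MTL.

\end{document}
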